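# Integer knapsack problems with nested budgets and convex profit functions of the same value range

Claude

*Autonomous unpublished manuscript*

**Abstract** The integer knapsack problem with $n$ convex non-decreasing profit functions of the same value range is known to be solvable in $O(n)$ time. Its extension to a hierarchy of budgets is considered, with functions that can be evaluated in constant time. For $m$ nested budgets, an optimal solution is found in $O(nm)$ expected time, and in $O(nm\,\alpha(m))$ time deterministically, where $\alpha$ is the inverse Ackermann function. Any algorithm that accesses the functions only by evaluating them needs $\Omega(nm)$ evaluations. The algorithms rest on a proximity theorem, which ties an optimal solution to a set of items that does not depend on the profit functions. For laminar budgets, the problem is NP-hard. It is polynomially solvable if the number of pairwise disjoint budget sets is bounded, and the linear dependence of the exponent on this number is optimal under the Exponential Time Hypothesis.

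**Keywords** Knapsack problem · Nested constraints · Convex maximization · Proximity · Monge matrix · Lower bound

**Mathematics Subject Classification** 90C27 · 90C39 · 68Q25

## 1 Introduction

A resource shared by several projects is often subject to more than one limit. It may arrive in instalments while the projects have different deadlines, or it may be capped at several levels of an organization. Such limits replace the single constraint of a knapsack problem by a nested or laminar system of constraints.

We write $[a,b]$ for the set of integers from $a$ to $b$, and $x(I)$ for $\sum_{j\in I}x_j$. There are $n$ items. Item $j$ has a positive integer *size* $d_j$ and a non-decreasing *profit function* $f_j$ on $[0,d_j]$. Throughout the paper, the functions are convex, that is, their increments are non-decreasing. They also have the same value range: $f_j(0)=0$ and $f_j(d_j)=1$. Given indices $0=n_0<n_1<\dots<n_m=n$ and non-negative integer budgets $B_1,\dots,B_m$, our main problem is the following.

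**Problem KN:**

$$\max_x \sum_{j\in[1,n]}f_j(x_j),\ \text{ subject to}$$
$$x([1,n_i])\le B_i,\ \ i\in[1,m],\qquad x_j\in[0,d_j],\ \ j\in[1,n].$$

Replacing $B_i$ by $\min_{h\ge i}B_h$, we assume that $B_1\le\dots\le B_m$, and we put $B_0=0$.

A family of sets is *laminar* if any two of its members are disjoint or one contains the other. Its *width* $w$ is the largest number of pairwise disjoint members. Let $\mathcal L$ be a laminar family of $m$ non-empty subsets of $[1,n]$ that includes $[1,n]$, and let non-negative integer budgets $B_A$, $A\in\mathcal L$, be given.

**Problem KL:**

$$\max_x \sum_{j\in[1,n]}f_j(x_j),\ \text{ subject to}$$
$$x(A)\le B_A,\ \ A\in\mathcal L,\qquad x_j\in[0,d_j],\ \ j\in[1,n].$$

Problem KN is the case $w=1$ of KL. In the running times of our algorithms, an arithmetic operation, a comparison and an evaluation of a profit function each take constant time.

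Gurevsky et al. (2023), building on Gurevsky et al. (2022), solved the case $m=1$ in $O(n)$ time. The common value range is essential, since without it the problem contains the 0-1 knapsack problem. Their proof uses the fact that at most one variable needs to lie strictly between its bounds. Under $m$ budgets there can be $m$ such variables, with unrelated profits. We ask for which systems of budgets the common value range still makes the problem tractable, and what each additional budget costs.

Problem KN connects several classical models. Call $f_j$ *linear* if $f_j(x)=x/d_j$, and *all-or-nothing* if $f_j(x)=0$ for $x<d_j$. Regard the items as jobs on one machine, the budgets as due dates, and $x_j$ as the part of job $j$ processed on time. For all-or-nothing functions, KN minimizes the number of late jobs (Moore 1968). For linear functions, it is a case of the preemptive weighted late work problem (Hariri et al. 1995).

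Alternatively, let $x_j$ be the unused capacity in period $j$. Then KN with $m=n$ is the lot-sizing problem with arbitrary capacities, no holding costs, no backlogging, and concave non-decreasing production costs that range over the same interval in all periods. Without the common range, this problem is NP-hard (Florian et al. 1980). The all-or-nothing case corresponds to equal setup costs and is one of the polynomial cases of Bitran and Yanasse (1982).

Fast algorithms for resource allocation under nested constraints are known for concave profits, see Vidal et al. (2016, 2019). They depend on local optima being global, which fails for convex profits. For convex profits and a single budget, Levi et al. (2014) give approximation algorithms, and Gribanov et al. (2022) and Cao et al. (2025) give pseudo-polynomial algorithms, the latter for equal sizes. We are not aware of an earlier polynomial algorithm for KN.

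In Sect. 2, we solve KN in $O(nm)$ expected time and in $O(nm\,\alpha(m))$ deterministic time, and we prove that $\Omega(nm)$ function evaluations are necessary. Thus, linear time is retained for every fixed number of nested budgets, and the randomized complexity for $m=n$ is $\Theta(n^2)$ in the evaluation model.

The algorithm uses three known techniques: cutting a solution at its tight constraints (Florian and Klein 1971), pruning a dynamic program by proximity (see, e.g., Eisenbrand and Weismantel 2020), and searching in Monge matrices (see Aggarwal and Park 1993 for lot-sizing). The new ingredient is the proximity statement itself, Theorem 1. Its bound is an absolute constant, whatever the numbers of items and budgets, the sizes and the profit functions.

In Sect. 3, we show that the width governs the complexity of KL. Section 4 lists the results and some open questions. The matrix searching procedure is described in the Appendix.

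## 2 Nested budgets

Put $\beta_j=B_i$ for $j\in[n_{i-1}+1,n_i]$. A vector $x$ with $x_j\in[0,d_j]$ is feasible if and only if $x([1,j])\le\beta_j$ for all $j$. In particular, moving resource to items with larger indices never violates a budget.

Item $j$ is *empty* in $x$ if $x_j=0$, *full* if $x_j=d_j$, and *partial* otherwise. A set of items is *feasible* if making them full and all other items empty gives a feasible vector.

### 2.1 Proximity theorem

The following construction is the rule of Moore and Hodgson (Moore 1968), applied one budget at a time. Put $M_0=\emptyset$. For $i\in[1,m]$, let $M_i$ consist of as many smallest items of $M_{i-1}\cup[n_{i-1}+1,n_i]$ as fit together into $B_i$. Denote $M=M_m$. We include a proof of its well-known properties.

**Lemma 1** *The set $M_i$ is feasible. If $T\subseteq[1,n_i]$ is feasible, then $|T|\le|M_i|$, and the $|T|$ smallest items of $M_i$ have total size at most $d(T)$. The set $M$ can be found in $O(nm)$ time.*

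**Proof** We use induction on $i$. Feasibility is immediate. Let $T$ have $k$ items in $[1,n_{i-1}]$. Replacing them by the $k$ smallest items of $M_{i-1}$ does not increase the total size. Hence, the $|T|$ smallest items of $M_{i-1}\cup[n_{i-1}+1,n_i]$ have total size at most $d(T)\le B_i$, and they are included in $M_i$. Each $M_i$ is found in $O(n)$ time by median finding (Balas and Zemel 1980). □

Thus, $M$ has maximum cardinality among the feasible sets, and minimum total size among the feasible sets of this cardinality. Let $z_j=d_j$ for $j\in M$ and $z_j=0$ otherwise.

Among the optimal solutions $x$ of KN, take those that minimize the distance $\sum_j|x_j-z_j|$, and let $y$ be the lexicographically smallest of them. In the rest of Sect. 2.1, the words empty, full and partial refer to $y$. Denote

$$\Delta_i=y([1,i])-z([1,i]),\qquad i\in[0,n].$$

**Lemma 2** *Let $p\in M$ and $s\notin M$. If $p<s$, or if $s<p$ and $\Delta_i\ge\min\{d_p,d_s\}$ for all $i\in[s,p-1]$, then $d_p\le d_s$.*

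**Proof** Suppose that $d_s<d_p$, and replace $p$ by $s$ in $M$. The prefix sum at $i$ grows only if $s\le i<p$. In that case it becomes $z([1,i])+d_s\le y([1,i])\le\beta_i$. We obtain a feasible set of cardinality $|M|$ and of smaller total size, which is impossible. □

For a partial item $j$, put $\sigma_j=f_j(y_j)-f_j(y_j-1)$. By convexity,

$$f_j(t)\ge f_j(y_j)+\sigma_j(t-y_j),\qquad t\in[0,d_j].\tag{1}$$

**Lemma 3** *If $j<l$ are partial items, then $\sigma_j\ge\sigma_l$, and there is an index $i$ such that $j\le n_i<l$ and $y([1,n_i])=B_i$.*

**Proof** Moving one unit from $j$ to $l$ is feasible. Since $y$ is optimal, $\sigma_j\ge f_l(y_l+1)-f_l(y_l)\ge\sigma_l$.

If the required index does not exist, then moving one unit from $l$ to $j$ is feasible as well, and $y$ is the midpoint of the two resulting vectors. By convexity, both are optimal. The distance to $z$ is an affine function on the feasible set, because $z_h\in\{0,d_h\}$ for all $h$. Hence, both vectors minimize the distance. One of them is lexicographically smaller than $y$, a contradiction. □

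If $y_j>z_j$, we call $j$ a *surplus item* with surplus $y_j-z_j=y_j$. If $y_j<z_j$, we call it a *deficit item* with deficit $z_j-y_j=d_j-y_j$. Surplus items lie outside $M$, and deficit items lie in $M$. The next lemma allows one whole item to be traded against several partial ones without loss.

**Lemma 4** *Let $D$ be a positive integer.*

*(a) If $J$ is a set of surplus items, each of size at least $D$, with total surplus at least $D$, then exactly $D$ units can be withdrawn from $J$ at a loss of profit of at most $1$.*

*(b) If $J$ is a set of deficit items, each of size at most $D$, with total deficit at least $D$, then at most $D$ units can be added to $J$ with a gain of profit of at least $1$.*

*Here the bounds $0\le x_j\le d_j$ are respected and the budgets are ignored.*

**Proof** (a) If $y_j\ge D$ for some $j\in J$, withdraw $D$ units from $j$. Otherwise, all items of $J$ are partial. Let $j$ be the first of them. Empty it, and withdraw $D-y_j$ units from the others in any way. By (1) and Lemma 3, the loss is at most

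$$f_j(y_j)+\sigma_j(D-y_j)\le f_j(D)\le1.$$

(b) If some item of $J$ is empty, fill it. Otherwise, all items of $J$ are partial. Let $l$ be the last of them. The others have total deficit at least $D-(d_l-y_l)\ge y_l$. Fill $l$, and add $y_l$ units to the others in any way. This uses $d_l\le D$ units. By (1) and Lemma 3, the gain is at least $1-f_l(y_l)+\sigma_ly_l$. This is at least $1$, by (1) with $t=0$. □

**Theorem 1** *If an interval $I\subseteq[1,n]$ contains no partial item of $y$, then the number of full items of $y$ in $I$ differs from $|M\cap I|$ by at most $5$.*

**Proof** By the choice of $y$, no feasible vector is both at least as profitable as $y$ and strictly closer to $z$. We call such a vector an *improvement*.

An item $j\in I$ with $y_j\ne z_j$ is either full and outside $M$, or empty and in $M$. Call it a *plus* in the first case and a *minus* in the second. List the pluses and minuses by increasing index, and divide the list into maximal *runs* of the same sign. We have to bound the difference between the numbers of pluses and minuses.

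*Step 1: every run has at most three items.* Suppose that $j_1<j_2<j_3<j_4$ are consecutive items of a run. There are four cases.

1) They are minuses and $\Delta_{j_2}\ge0$. Let $p\in\{j_1,j_2\}$ have size $D=\min\{d_{j_1},d_{j_2}\}$. Then $\Delta_{j_1-1}\ge2D$, and $\Delta_i\ge D$ for $i\in[j_1,j_2-1]$. Let $h$ be the largest index such that the total surplus in $[h,j_1-1]$ is at least $D$, and let $J$ be the set of surplus items in this interval.

For $i\in[h,j_1-1]$, the surplus in $[i+1,j_1-1]$ is less than $D$. Hence, $\Delta_i\ge D$ for all $i\in[h,p-1]$. By Lemma 2, every item of $J$ has size at least $D$. Apply Lemma 4(a) to $J$, and fill $p$. The resource moves to a larger index, so this is an improvement.

2) They are minuses and $\Delta_{j_2}<0$. Let $p\in\{j_3,j_4\}$ have size $D=\min\{d_{j_3},d_{j_4}\}$. Then $\Delta_{j_3}\le-D$ and $\Delta_{j_4}\le-2D$. Let $h$ be the smallest index such that the total surplus in $[j_4+1,h]$ is at least $D$, with $h=n+1$ if there is none. Then $\Delta_i\le-D$ for all $i\in[p,h-1]$.

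If $h=n+1$, filling $p$ is an improvement. Otherwise, the surplus items in $[j_4+1,h]$ have sizes at least $D$, by Lemma 2. Apply Lemma 4(a) to them, and fill $p$. Prefix sums grow only at $i\in[p,h-1]$, and by at most $D$, so there they do not exceed those of $z$. This is an improvement.

3) They are pluses and $\Delta_{j_2}\le0$. Let $s\in\{j_1,j_2\}$ have size $D=\min\{d_{j_1},d_{j_2}\}$. Then $\Delta_{j_1-1}\le-2D$ and $\Delta_{j_1}\le-D$. Let $h$ be the largest index such that the total deficit in $[h,j_1-1]$ is at least $D$. Then $\Delta_i\le-D$ for all $i\in[h,s-1]$.

The deficit items in $[h,j_1-1]$ have sizes at most $D$, by Lemma 2. Apply Lemma 4(b) to them, and empty $s$. Prefix sums grow only at $i\in[h,s-1]$, and by at most $D$. This is an improvement.

4) They are pluses and $\Delta_{j_2}>0$. Let $s\in\{j_3,j_4\}$ have size $D=\min\{d_{j_3},d_{j_4}\}$. Then $\Delta_{j_3}\ge D$ and $\Delta_{j_4}\ge2D$. Let $h$ be the smallest index such that the total deficit in $[j_4+1,h]$ is at least $D$, with $h=n+1$ if there is none. Then $\Delta_i\ge D$ for all $i\in[s,h-1]$.

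If $h=n+1$, then $M\cup\{s\}$ is feasible, contrary to Lemma 1. Otherwise, the deficit items in $[j_4+1,h]$ have sizes at most $D$, by Lemma 2. Apply Lemma 4(b) to them, and empty $s$. No prefix sum grows, so this is an improvement.

*Step 2: every run other than the first and the last has one item.* Let a minus $p$ and a plus $s$ be adjacent in the list. Filling $p$ and emptying $s$ preserves the profit and reduces the distance to $z$. This exchange must therefore be infeasible.

Let $p<s$. Then $d_p\le d_s$ by Lemma 2. If $\Delta_{p-1}\le0$, then after the exchange the prefix sums at $i\in[p,s-1]$ do not exceed those of $z$, and the other prefix sums have not grown. The exchange would be feasible. Hence,

$$\Delta_{p-1}>0\quad\text{and}\quad\Delta_s=\Delta_{p-1}-d_p+d_s>0.\tag{2}$$

Let $s<p$. Infeasibility of the exchange implies $d_p>d_s$. We have $\Delta_i=\Delta_{s-1}+d_s$ for all $i\in[s,p-1]$, so Lemma 2 gives

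$$\Delta_{s-1}<0\quad\text{and}\quad\Delta_p=\Delta_{s-1}+d_s-d_p<0.\tag{3}$$

Consider a run of pluses that is neither first nor last. By (2), $\Delta$ is positive just after its first item. By (3), $\Delta$ is negative just before its last item. Since $\Delta$ does not decrease along the run, these two items coincide. For a run of minuses that is neither first nor last, $\Delta$ is negative just after the first item, positive just before the last item, and does not increase along the run. Again, the two items coincide.

*Step 3.* If there is at most one run, the difference to be bounded is at most $3$. Suppose that there are at least two. If the first and the last have opposite signs, the other runs cancel out, and the difference is at most $2$. If they have the same sign, the difference is at most $3+3-1=5$. □

### 2.2 Dynamic programming algorithm

By Lemma 3, the tight constraints of $y$ cut $[1,n]$ into blocks $[n_a+1,n_b]$, each with at most one partial item $u$. The algorithm packs full items forwards from the budget $B_a$ and backwards from the budget $B_b$, and gives the remaining gap to $u$. By Theorem 1, only eleven cardinalities have to be kept for each budget and each position.

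**Algorithm DP-N.** Compute the set $M$.

*Forward values.* For $a\in[0,m-1]$, put $L_{n_a}(a,0)=B_a$ and $L_{n_a}(a,k)=+\infty$ for $k\ne0$. For $j=n_a+1,\dots,n-1$, put

$$L_j(a,k)=\min\{L_{j-1}(a,k),\ L_{j-1}(a,k-1)+d_j\}.$$

Reset this value to $+\infty$ if it exceeds $\beta_j$, or if $k$ differs from $|M\cap[n_a+1,j]|$ by more than $5$.

*Backward values.* For $b\in[1,m]$, put $R_{n_b}(b,0)=B_b$ and $R_{n_b}(b,k)=-\infty$ for $k\ne0$. For $j=n_b-1,\dots,1$, put

$$R_j(b,k)=\min\big\{\beta_j,\ \max\{R_{j+1}(b,k),\ R_{j+1}(b,k-1)-d_{j+1}\}\big\}.$$

Reset this value to $-\infty$ if $k$ differs from $|M\cap[j+1,n_b]|$ by more than $5$.

*Profits.* Put $P_0=0$ and, for $b\in[1,m]$,

$$P_b=\max\Big\{P_a+k+k'+f_u\big(\min\{d_u,\ R_u(b,k')-L_{u-1}(a,k)\}\big)\Big\}.\tag{4}$$

The maximum is over all $a,u,k,k'$ such that $n_a<u\le n_b$ and $L_{u-1}(a,k)\le R_u(b,k')$. An empty maximum equals $-\infty$. Return $P_m$ and the vector obtained by backtracking.

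**Theorem 2** *Algorithm DP-N solves the problem KN. It can be implemented to run in $O(nm\,\alpha(m))$ time deterministically. It also has a randomized implementation that is always correct and runs in $O(nm)$ expected time.*

**Proof** We first show that every finite $P_b$ is the profit of a vector on $[1,n_b]$ that satisfies the first $b$ constraints. A finite value $L=L_{u-1}(a,k)$ equals $B_a+d(S)$ for a set $S\subseteq[n_a+1,u-1]$ of $k$ items such that

$$B_a+d(S\cap[1,i])\le\beta_i,\qquad i\in[n_a+1,u-1].$$

For a finite value $R=R_u(b,k')$, there is a set $T\subseteq[u+1,n_b]$ of $k'$ items such that

$$R+d(T\cap[1,i])\le\beta_i,\qquad i\in[u,n_b].$$

Both facts follow from the recursions by induction. The vector associated with $P_a$ uses at most $B_a$ units. Extend it by making the items of $S\cup T$ full, setting $x_u=\min\{d_u,R-L\}$, and leaving the other items empty. The extension satisfies the first $b$ constraints and has the profit written in (4).

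We next show that $P_m$ is at least the profit of $y$. Consider the increasing sequence formed by $0$, $m$ and the indices of the constraints that are tight for $y$. Let $a<b$ be consecutive in it, so that $y([1,n_a])=B_a$. Let $u$ be the partial item of $[n_a+1,n_b]$, or any item of this block if it has no partial item.

For $j\in[n_a,u-1]$, let $k_j$ be the number of full items of $y$ in $[n_a+1,j]$. For $j\in[u,n_b]$, let $k'_j$ be the number of full items in $[j+1,n_b]$. By Theorem 1, none of these numbers is rejected by the cardinality tests. Since $y([1,j])\le\beta_j$, induction gives

$$L_j(a,k_j)\le y([1,j])\ \text{ for } j\in[n_a,u-1],\qquad R_j(b,k'_j)\ge y([1,j])\ \text{ for } j\in[u,n_b].$$

Hence, $R_u(b,k'_u)-L_{u-1}(a,k_{u-1})\ge y_u$, and (4) yields $P_b\ge P_a+\sum_{j\in[n_a+1,n_b]}f_j(y_j)$. Applying this to the blocks in turn proves optimality.

It remains to bound the running time. For each $j$, there are at most $11m$ finite values $L_j(a,k)$, which we keep in a sorted list. To obtain the list for $j$, merge the list for $j-1$ with its copy shifted by $d_j$, keep the smallest entry for each pair $(a,k)$, and apply the tests. If $j=n_a$ for some $a$, also insert the entry $B_a$. This takes $O(m)$ time. Sorted lists of the backward values are obtained in the same way, because taking the minimum with $\beta_j$ preserves the order. Thus, all lists are built in $O(nm)$ time.

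We evaluate (4) in the order $u=1,\dots,n$. When $u$ is reached, the values $P_a$ with $n_a<u$ are final. Give each entry $\ell=L_{u-1}(a,k)$ with finite $P_a$ the weight $v(\ell)=P_a+k$. For each entry $r=R_u(b,k')$, compute

$$\varphi(r)=\max\{v(\ell)+f_u(\min\{d_u,r-\ell\})\mid \ell\le r\},\tag{5}$$

and replace $P_b$ by $\max\{P_b,k'+\varphi(r)\}$. By Lemma 5 in the Appendix, all values (5) for one $u$ can be found in $O(m\,\alpha(m))$ time, or in $O(m)$ expected time. □

**Remark 1** The second problem of Gurevsky et al. (2023) asks for the least amount of resource that achieves a given profit. Under nested budgets, it is solved by $O(\log(B_m+2))$ calls of DP-N: replace each $B_i$ by $\min\{B_i,t\}$ and apply bisection to $t\in[0,B_m]$.

### 2.3 Lower bound

If all profit functions are linear, or all are all-or-nothing, then KN is solvable in $O(n\log n)$ time by the scheduling algorithms cited in Sect. 1. For general convex functions, the factor $m$ cannot be avoided.

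**Theorem 3** *Let $n\ge4$ and $2\le m\le n$. Suppose that an algorithm accesses the profit functions only by evaluating them, and returns an optimal solution of every instance of KN with probability at least $2/3$. Then it makes $\Omega(nm)$ evaluations in expectation on some instance with $n$ items and $m$ budgets, in which all sizes and budgets are $O(m^2)$.*

**Proof** Put $q=\lfloor m/2\rfloor$ and $N=n-q-1$, so that $Nq\ge nm/12$. Define a base instance with the following items, in this order.

- Item 1 is linear and has size $16q^2$.
- Items $g_q,g_{q-1},\dots,g_1$ are all-or-nothing. Item $g_t$ has size $3q^2+(q-t)^2$, and the prefix ending with it has budget $5q^2-2qt$.
- The last $N$ items, called *probes*, have size $8q^2$ and profit function $x^2/(64q^4)$.

The budget of $[1,n]$ is $5q^2$. This gives $q+1\le m$ constraints. We add redundant constraints $x([1,j])\le\beta_j$ to have exactly $m$.

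Let $x$ be feasible, and let $X$ be the total amount given to the probes. Item 1 and the probes together earn at most

$$\frac{x_1+(X/2q)^2}{16q^2},\tag{6}$$

and strictly less if two probes are non-empty. At most one item $g_t$ is full. If none is, the total profit is at most $(5+25/4)/16<1$. If $g_t$ is full, then

$$x_1\le q^2-t^2\quad\text{and}\quad X\le q^2+2qt-t^2-x_1.$$

With $X$ replaced by this bound, the numerator of (6) is convex in $x_1$. It equals $q^2$ at $x_1=q^2-t^2$. It is at most $q^2$ at $x_1=0$, since $q^2+2qt-t^2\le2q^2$. Therefore, no solution earns more than $17/16$.

For every probe $u$ and every $t\in[1,q]$, the profit $17/16$ is attained by making $g_t$ full and setting $x_1=q^2-t^2$ and $x_u=2qt$. It also follows that no optimal solution has two non-empty probes.

Let the instance $I_{u,t}$ be obtained by raising the single value $f_u(2qt)$ by $\eta=1/(64q^4)$. The two adjacent increments, $(4qt-1)\eta$ and $(4qt+1)\eta$, both become $4qt\eta$. Hence, $f_u$ remains convex and non-decreasing, with the same range. The optimal profit of $I_{u,t}$ is $17/16+\eta$. Each of its optimal solutions has $x_u=2qt$ and is optimal for the base instance, so $u$ is its only non-empty probe. Thus, no vector is optimal for two of the $Nq$ instances $I_{u,t}$.

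A deterministic algorithm limited to $Q$ evaluations behaves as on the base instance on all but at most $Q$ of the instances $I_{u,t}$. It therefore solves at most $Q+1$ of them.

Now let the given algorithm make at most $E$ evaluations in expectation on each $I_{u,t}$, and stop it if it tries to make more than $3E$. By Markov's inequality, it still succeeds on each $I_{u,t}$ with probability at least $1/3$. Averaging over its random choices gives $3E+1\ge Nq/3\ge nm/36$. □

## 3 Laminar budgets

### 3.1 Bounded width

The construction preceding Lemma 1 extends to a laminar family. For $E\in\mathcal L$, collect the sets $M_{E'}$ of the maximal members $E'\subsetneq E$, together with the items of $E$ that lie in no such member. Let $M_E$ consist of as many smallest collected items as fit together into $B_E$.

The induction in the proof of Lemma 1 applies to each $E'$ separately. It shows that $M_E$ satisfies the constraints of all members contained in $E$. It also shows that if a set $T\subseteq E$ satisfies these constraints, then $|T|\le|M_E|$, and the $|T|$ smallest items of $M_E$ have total size at most $d(T)$.

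**Theorem 4** *The problem KL of width $w$ can be solved in $m^w n^{O(1)}$ time.*

**Proof** For $A\in\mathcal L$, consider the subproblem with the items of $A$ and the constraints of the members contained in $A$. We solve these subproblems from smaller sets to larger ones.

Let $y$ be the lexicographically smallest optimal solution for $A$. Let $C_1,\dots,C_r$ be the maximal members that are properly contained in $A$ and whose constraints are tight for $y$. They are pairwise disjoint, so $r\le w$. The set $U=A\setminus(C_1\cup\dots\cup C_r)$ contains at most one partial item. Otherwise, one unit could be moved in either direction between two such items. By convexity, both resulting vectors would be optimal, contrary to the choice of $y$.

Enumerate the at most $m^w$ families $\{C_1,\dots,C_r\}$ of pairwise disjoint members properly contained in $A$. For each family, form a *residual instance* on the corresponding set $U$. Delete the items and the constraints inside the sets $C_i$, and reduce each remaining budget $B_E$ by $\sum_{C_i\subset E}B_{C_i}$. Discard the family if a budget becomes negative.

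Any feasible solution of the residual instance, combined with optimal solutions for $C_1,\dots,C_r$, is feasible for $A$. For the family determined by $y$, the restriction of $y$ to $U$ is feasible for the residual instance. It is therefore enough to find a feasible residual solution that is at least as profitable as every feasible residual solution with at most one partial item.

If $U=\emptyset$, there is nothing to do. Otherwise, try every $u\in U$. For each maximal member $E$ of the residual family that does not contain $u$, compute $M_E$ and delete the items of $E\setminus M_E$. The constraints inside $E$ become redundant. All other constraints involve $u$, so they are nested, and Theorem 2 applies.

Consider a feasible residual solution with no partial item other than $u$. If it has $k$ full items in such a set $E$, replace them by the $k$ smallest items of $M_E$. This preserves feasibility and profit. Hence, the optimum of the nested instance is at least as profitable as this solution.

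Since $m<2n$, we solve $O(n^2m^w)$ instances of KN in total, each constructed in polynomial time. □

### 3.2 NP-hardness proof

The Exponential Time Hypothesis (ETH) implies that, for some $\varepsilon>0$, Subset Sum with $N$ numbers cannot be solved in time $2^{\varepsilon N}$ times a polynomial of the input length. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the standard reduction from 3-SAT.

**Theorem 5** *The problem KL is NP-hard, even if each profit function is linear or all-or-nothing. Unless ETH fails, such instances of length $\lambda$ and width $w$ cannot be solved in $g(w)\lambda^{o(w)}$ time for any function $g$.*

**Proof** Take an instance of Subset Sum with $N$ positive integers and a positive target $H$, and let $w\in[2,N]$. Split the numbers into $w$ groups of at most $\lceil N/w\rceil$ numbers each. Let $c_{t,1}<c_{t,2}<\dots$ be the distinct subset sums of group $t$ that lie in $[0,H]$. Put $D=2H+1$ and $Q=wD+2H+1$.

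For group $t$, create a linear item $e_t$ of size $Q$, and all-or-nothing items $h_{t,i}$ of sizes $D+c_{t,i}$. Give the set $\{e_t,h_{t,1},\dots,h_{t,i}\}$ the budget $D+2c_{t,i}$, and give the set of all items the budget $wD+2H$. This laminar family has width $w$. We claim that a profit of at least $w+H/Q$ is attainable if and only if the instance of Subset Sum is solvable.

Suppose that $\sum_t c_{t,i(t)}=H$. For each $t$, make $h_{t,i(t)}$ full and give $c_{t,i(t)}$ units to $e_t$. This solution is feasible and earns $w+H/Q$.

Conversely, let a feasible $x$ earn at least $w+H/Q$. The linear items together earn less than $1$. Each group has at most one full item $h_{t,i}$, because $2D>D+2H$. Hence, each group has exactly one full item $h_{t,i(t)}$, and $\sum_t x_{e_t}\ge H$. The budgets give

$$x_{e_t}\le c_{t,i(t)}\ \text{ for all } t,\qquad \sum_t c_{t,i(t)}+\sum_t x_{e_t}\le2H.$$

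The first relation implies $\sum_t c_{t,i(t)}\ge H$, and the second implies $\sum_t c_{t,i(t)}\le H$. This proves the claim.

For $w=N$, the reduction is polynomial. For any $w$, it takes time $2^{N/w}$ times a polynomial of the input length. An algorithm with running time $g(w)\lambda^{o(w)}$, applied with a sufficiently large constant $w$, would thus solve Subset Sum in time $2^{\varepsilon N}$ times a polynomial, for any prescribed $\varepsilon>0$. □

## 4 Conclusions and directions for further research

For convex non-decreasing profit functions of the same value range, each computable in constant time, we have established:

- an $O(nm)$ expected time algorithm and an $O(nm\,\alpha(m))$ deterministic algorithm for $m$ nested budgets,
- a lower bound of $\Omega(nm)$ for algorithms that access the functions only by evaluation, which shows that the first algorithm is optimal in this model,
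- an $m^wn^{O(1)}$ time algorithm for laminar budgets of width $w$, and
- NP-hardness for unbounded width and, under ETH, the impossibility of an exponent $o(w)$.

We have not determined the best constant in Theorem 1. It would also be useful to know whether the bisection in Remark 1 can be avoided at no extra cost, and whether a similar proximity theorem holds for jobs with release dates and due dates that are ordered in the same way.

## Appendix. Matrix searching procedure

A partially defined matrix is a *staircase matrix* if the defined entries of each row form a prefix and the lengths of these prefixes are monotone, or if the same holds for suffixes. It is *Monge* if $A_{ij}+A_{i'j'}\le A_{ij'}+A_{i'j}$ whenever $i<i'$, $j<j'$ and the four entries are defined.

We use the following known results. Let a Monge staircase matrix have $N$ rows and columns in total, and let each entry be computable in constant time. Then the positions of all row maxima can be found in $O(N\alpha(N))$ time (Klawe and Kleitman 1990). They can also be found in $O(N)$ expected time by a randomized algorithm that is always correct (Chan 2021). Statements for row minima and row maxima are converted into each other by negating the matrix and reversing the order of its columns.

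**Lemma 5** *Given a sorted list of weighted integers $\ell$ and a sorted list of integers $r$, with $N$ entries in total, all values (5) and their maximizers can be found in $O(N\alpha(N))$ time, or in $O(N)$ expected time.*

**Proof** A pair with $r-\ell\ge d_u$ contributes $v(\ell)+1$. These pairs are handled in $O(N)$ time by scanning the two lists and maintaining the largest weight seen.

For the pairs with $0\le r-\ell<d_u$, cover the entries of both lists by disjoint windows $[t,t+d_u-1]$, each starting at the smallest entry not yet covered. Such a pair lies in one window or in two consecutive windows. Within one window, the condition on the pair reduces to $\ell\le r$. If $r$ lies in the window following that of $\ell$, it reduces to $\ell>r-d_u$.

In both situations, the values $v(\ell)+f_u(r-\ell)$ form a staircase matrix, with rows indexed by $r$ and columns by $\ell$. It is Monge, because for $r\le r'$ and $\ell\le\ell'$ convexity gives

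$$f_u(r-\ell)+f_u(r'-\ell')\le f_u(r-\ell')+f_u(r'-\ell)$$

whenever the four values are defined. Each list entry occurs in at most two of these matrices. Summing the cited bounds over the matrices completes the proof. □
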